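# LP-Type Problems Are UEOPL-Hard, and Strictly Between UEOPL and PLS in the Black-Box Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LP-type problems are the standard abstract setting for subexponential pivoting algorithms. They include the optimization of recursively local-global (RLG) functions, which arises from infinite games. We study their place among total search problems.

We prove that solving an LP-type problem, given by a circuit that evaluates small sets of constraints, is hard for the class UEOPL (Unique End of Potential Line). In dimension $d$, hardness persists when the circuit evaluates all sets of up to $d^{2-\varepsilon}$ constraints, for any fixed $\varepsilon>0$. With $6d^2$ constraints, Clarkson's algorithm takes expected polynomial time.

In the black-box model we show that LP-type problems are not in UEOPL, so they do not reduce to completely unimodal functions or unique sink orientations. We also show that they are not CLS-hard in that model. They therefore lie strictly between black-box UEOPL and black-box PLS, and neither they nor integer-valued RLG-functions are PLS-complete under black-box reductions. In the same model, abstract optimization problems with ties are incomparable with CLS.

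## Contents

1. Introduction
2. Preliminaries
3. An LP-Type Problem for a Layered System
4. UEOPL-Hardness
5. Two Black-Box Non-Membership Results
6. Non-PLS-Completeness in the Black-Box Model
7. Conclusions

## 1 Introduction

The subexponential algorithms of Kalai [16] and of Matoušek, Sharir, and Welzl [17] use very little of the geometry of linear programming. Björklund, Sandberg, and Vorobyov [6] exploited this to solve infinite games. They arranged completely unimodal (CU), completely local-global (CLG), and recursively local-global (RLG) functions in a chain, and reduced CLG-functions to CU-functions by breaking ties. They also expressed RLG-functions as LP-type problems and related them to Gärtner's abstract optimization problems (AOPs) [11].

As evidence that a polynomial algorithm might exist, they showed that their function classes are not PLS-complete under *tight* reductions [6, Theorem 11.1]. That argument rests on the existence of short improving paths. It gives no information about other reductions, and no hardness result. The underlying question is: *how much of local search can these abstract frameworks express?*

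Later work supplies the classes needed for an answer. The class UEOPL of Fearnley, Gordon, Mehta, and Savani [10] consists of the problems that reduce to following a unique line of increasing potential. It contains unique sink orientations and P-matrix linear complementarity, and $\mathrm{UEOPL}\subseteq\mathrm{CLS}=\mathrm{PLS}\cap\mathrm{PPAD}$ [13]. We prove the following.

1. **LP-type problems are UEOPL-hard** when given by circuits (Theorem 4.1). Under cryptographic assumptions, even access to the code of the value function does not yield a polynomial algorithm.

2. **They are not in black-box UEOPL** (Theorem 5.1). Hence no efficient black-box reduction turns LP-type problems into CU-functions, even with a polynomial increase in size. AOPs with ties are not even in black-box PPA (Theorem 5.3).

3. **They are not CLS-hard under black-box reductions** (Theorem 6.1). The same holds for integer-valued RLG-functions and AOPs with ties. So the non-completeness statement of [6] holds for all black-box reductions, tight or not.

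The closest earlier results are as follows. Baligács, Disser, and Mosis [1] proved an $n^{\Omega(\log n)}$ query lower bound for acyclic unique sink orientations, which does not address instances given by circuits. Batziou, Fearnley, Hollender, and Savani [2] derived cryptographic hardness of Tarski fixed points from UEOPL. Göös et al. [14] separated CLS from UEOPL in the black-box model, and Theorem 6.1 extends this separation to a strictly larger class. Matoušek and Škovroň [18] showed that removing ties from an LP-type problem can increase its dimension. Their obstruction concerns refinements on the same ground set, whereas ours applies to arbitrary black-box reductions to CU-functions.

Several of our tools are borrowed. A logarithmic stack of checkpoints goes back to Bennett's pebbling [4], used in this area in [5, 10]. Extractors were treated as list-decodable codes by Ta-Shma and Zuckerman [19], and decoding prefix by prefix is a standard device. Section 6 combines the certificate argument of Blum and Impagliazzo [7] with the gluing of partial instances from [14].

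**Outline.** Section 2 defines the problems. Section 3 gives the main construction, and Section 4 derives hardness from it. Sections 5 and 6 contain the black-box separations.

## 2 Preliminaries

All functions to be optimized are integer-valued, and ground sets are listed explicitly. We write $G+h$ and $G-h$ for adding and removing an element.

### 2.1 Three Abstract Frameworks

**Definition 2.1 (LP-type problem)** A function $w$ on the subsets of a finite set $H$ is an *LP-type problem* if, for all $F\subseteq G\subseteq H$,

1. $w(F)\le w(G)$, and
2. if $w(F)=w(G)$, then $F$ and $G$ have the same violators.

Here $h$ *violates* $G$ if $w(G+h)>w(G)$. The *dimension* is at most $d$ if every set has a subset of size at most $d$ with the same value. □

A circuit need not satisfy these axioms. As usual, we obtain a total problem by also accepting evidence that it does not.

**Definition 2.2** The input of LP-TYPE consists of $H$, $d$, and a circuit computing $w(G)$ for $|G|\le d+1$. The task is to find one of the following.

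- **(L1)** A set $B$ with $|B|\le d$ and no violator.
- **(L2)** A set $G$ with $|G|=d+1$ and $w(G-h)<w(G)$ for all $h\in G$.
- **(L3)** Sets $F\subseteq G$ with $|G|\le d+1$ and $w(F)>w(G)$.
- **(L4)** Sets $B,B'$ of size at most $d$ such that $w(B')>w(B)$ but no element of $B'$ violates $B$. □

An instance is *genuine* if it comes from an LP-type problem of dimension at most $d$. A genuine instance has only solutions of type (L1). Its circuit provides both primitives of [17], the violation test and the basis computation. LP-TYPE belongs to PLS: add a violator, and if the size reaches $d+1$, drop an element without decreasing the value.

**Definition 2.3** The input of RLG is a circuit computing a function $f$ on a hyperstructure, that is, a product of disjoint finite sets. The task is to find a local maximum, or vertices $x,y$ with $f(y)>f(x)$ such that no switch of one coordinate of $x$ to its value in $y$ improves $x$. □

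Such a pair exists exactly when $f$ is not an RLG-function in the sense of [6].

**Definition 2.4** The input of TIED-AOP consists of $H$ and circuits computing an integer $\mathrm{val}(C)$ and a set $\Phi(C,G)$ for $C\subseteq G\subseteq H$. Call $C$ *stable in* $G$ unless $\Phi(C,G)$ is a subset of $G$ with a larger value than $C$. The task is to find a set stable in $H$, or a triple $(C,G,C')$ such that $C$ is stable in $G$, $C'\subseteq G$, and $\mathrm{val}(C')>\mathrm{val}(C)$. □

This is Gärtner's framework, except that different sets may have equal values.

**Proposition 2.5** *LP-TYPE and RLG reduce to TIED-AOP, using their circuits only as oracles.*

**Proof.** For LP-TYPE, let $\mathrm{val}=w$ on sets of size at most $d$. Give larger sets a value below all of these, and let $\Phi$ send them to $\emptyset$. For other $C$, let $\Phi(C,G)$ be a best subset of $C+h$ of size $\min(|C|+1,d)$, where $h$ is a violator in $G$. If there is no such violator, return $C$. A stable $C$ then has no violator in $G$, or $C+h$ is of type (L2). So every solution yields (L1), (L2), or (L4).

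For RLG, let $H$ be the union of the factors. Sets that are vertices keep their $f$-value, and all other sets get one common smaller value. The map $\Phi$ sends a non-vertex to a vertex inside $G$, and a vertex to a better neighbor inside $G$, whenever one exists. Otherwise it returns $C$. Solutions translate directly. □

### 2.2 Classes of Total Search Problems

We use the grid formulations of [14]. An instance of EOPL consists of vertex-disjoint directed paths in an $L\times L$ grid. The paths are given by successor and predecessor pointers, and every edge leads from one row to the next. A solution is an endpoint of a path other than $(1,1)$, or $(1,1)$ itself if it has no edge. This problem is CLS-complete [13]. The complete problem for UEOPL additionally accepts two nodes of one row that both have successors.

In the *black-box model*, circuits are replaced by tables. A reduction of *complexity* $D$ produces tables with at most $2^D$ entries, and a ground set of size at most $D$ if the target problem has one. Each entry is computed with at most $D$ queries, and so is the translation of each solution. A reduction is *efficient* if $D$ is polynomial in $\log L$, or in $|H|$ and the length of the values, according to the source problem.

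The following normal form is convenient. A *line* has rows $0,\dots,R$, a validity test for nodes in each row, a valid start node in row $0$, and a map *next* that takes each valid node of a row $i<R$ to a valid node of row $i+1$. Its solutions are a valid node in row $R$, or two distinct valid nodes in one row.

**Lemma 2.6** *In both models, every problem in UEOPL reduces to solving a line.*

**Proof.** Declare a grid node valid in row $i$ if it lies in grid row $i+1$ and has a successor, or if it is itself a solution and lies in a grid row at most $i+1$. Start at $(1,1)$. Let *next* fix solutions and send other nodes to their successors. For any $R\ge L-1$, a solution of the line gives a solution of the grid. □

### 2.3 Layered Systems

**Definition 2.7** Let $k\le n$ and $T=2^k-1$. A *name* is a string of $n$ bits. A *layered system* consists of nonempty sets of names $W_0,\dots,W_T$, where $W_0$ is a known singleton. Its *width* is $\max_t|W_t|$.

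The query $(t,x)$ returns $\bot$ if $x\notin W_t$. Otherwise it is *successful* and returns $W_{t+1}$, or a confirmation if $t=T$. □

A name reveals the whole next layer, but it does not reveal whether its own layer contains another name.

## 3 An LP-Type Problem for a Layered System

**Theorem 3.1** *Fix $0<\varepsilon<1$. For all large $n$ and all $k\le n$, there are $H$ and $d$, of size polynomial in $n$, such that every layered system of width at most two defines a function $w$ with the following properties.*

1. *$w$ is an LP-type problem on $H$ of dimension at most $d$.*
2. *For $|G|\le d^{2-\varepsilon}$, the value $w(G)$ can be computed in time polynomial in $n$, using queries to the system.*
3. *If such a $G$ has no violator, then this computation makes a successful query in layer $T$.*

The construction stores names in sets of constraints. A sufficiently dense set stores every name. A slightly sparser set stores so few that we can list them. Thus, once a set fails to store one name, we can decide what it stores at all stricter thresholds without knowing the later layers.

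### 3.1 Acceptance Tests

We use the extractors of Guruswami, Umans, and Vadhan [15, Theorem 1.5]. For $a\ge 2m$ and $0<\gamma<1/2$, they give a polynomial-time map
$$E:\{0,1\}^a\times[r]\to\{0,1\}^m,\qquad r=(a/\gamma)^{O(1)},$$
such that $E(X,y)$ is $\gamma$-close to uniform whenever $X$ has min-entropy at least $2m$ and $y$ is uniform and independent of $X$.

Take $a=n+1$ and $\gamma=1/(4n)$, so that $r\le n^c$ for an absolute constant $c$. Let $N=2^m$ be the least power of two with $N^{\varepsilon/2}\ge n^{c+3}$. Identify $\{0,1\}^m$ with $\mathbb Z_N$, and encode strings of length at most $n$ injectively by $a$ bits. Put
$$\theta_j=\frac12+\frac{j+1}{2n}\qquad(-1\le j<k).$$

**Definition 3.2 (Acceptance)** Let $A\subseteq\mathbb Z_N$ and $0\le j<k$. A string $u$ is *good* for $A$ at level $j$ if there is a shift $s\in\mathbb Z_N$ such that $E(u,y)+s\in A$ for at least $\theta_jr$ values of $y$. The set $A$ *accepts* a name at level $j$ if all its nonempty prefixes are good. Otherwise $A$ *rejects* it. □

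Acceptance is monotone in $A$ and decidable in polynomial time.

**Lemma 3.3**

1. *If $A$ accepts $x$ at level $j$, then so does an efficiently computable subset of $A$ of size at most $nr$.*
2. *If $|A|\ge\theta_jN$, then $A$ accepts every name at level $j$.*
3. *If $|A|\le\theta_{j-1}N$, then the names that $A$ accepts at level $j$ can be listed in polynomial time.*

**Proof.** For (1), keep the at most $r$ elements used by each prefix.

For (2), fix $u$. The average over all shifts $s$ of the number of $y$ with $E(u,y)+s\in A$ is $r|A|/N\ge\theta_jr$.

For (3), fix $s$, and suppose that at least $N^2$ strings are good with this shift. A uniformly random such string $X$ has min-entropy at least $2m$. But
$$\Pr[E(X,y)\in A-s]\ge\theta_j\ge |A|/N+2\gamma,$$
which contradicts the extractor property. Hence fewer than $N^3$ strings are good. Starting from the empty string, repeatedly extend all listed strings by one bit and keep the good ones. □

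### 3.2 The Value Function

Let $H=\{0,\dots,N-1\}\times\mathbb Z_N$. The *blocks* of $G\subseteq H$ are the sets $G_i=\{z:(i,z)\in G\}$.

The *level* of a time $t\in\{1,\dots,T\}$ is the position of the lowest one in its binary expansion, counting from zero. Names in $W_t$ are always tested at the level of $t$. Say that $G$ *passes* $t$ if some name in $W_t$ is accepted by all blocks of $G$.

**Definition 3.4 (Progress)** Start with $\tau=0$. For $j=k-1,\dots,0$, replace $\tau$ by $\tau+2^j$ if $G$ passes $\tau+2^j$. The result is the *progress* $\tau(G)$. □

A number $\tau\le T$ determines the $k$ times examined by a run that ends in $\tau$, one of each level. The time of level $j$ is called *held* if bit $j$ of $\tau$ is one, and *pending* otherwise. If $\tau>0$, then $\tau$ itself is held. If $\tau<T$, then $\tau+1$ is the pending time of lowest level.

Comparing two runs at the first level where they differ gives the following.

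**Lemma 3.5** *If $F\subseteq G$, then $\tau(F)\le\tau(G)$. If $G$ passes all held times of $\tau$, then $\tau(G)\ge\tau$, with equality exactly when $G$ passes no pending time of $\tau$.* □

Progress alone does not satisfy the second axiom of Definition 2.1. We refine it by recording a few blocks that prevent further progress.

**Definition 3.6 (Values)** Let $\tau=\tau(G)<T$.

- The *lead index* $i$ is the least index such that $G_i$ rejects some name in $W_{\tau+1}$.
- For each pending time $t$ and each $x\in W_t$, the *offset* $e(t,x)$ is the least $e\ge0$ such that block $i+e \pmod N$ rejects $x$.
- The *read indices* form the set $S=\{i+e(t,x)\bmod N\}$, taken over all these pairs $(t,x)$.

These are well defined because $G$ passes no pending time. Put
$$w(G)=\Big(\tau,\ i,\ \sum_{t,x}e(t,x),\ \sum_{b\in S}|G_b|\Big).$$
If $\tau(G)=T$, put $S=\emptyset$ and $w(G)=(T,0,0,0)$. Values are ordered lexicographically and encoded as integers. □

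Note that $|S|\le 2k$, and that $i\in S$ when $\tau<T$.

### 3.3 Correctness of the Value Function

**Lemma 3.7** *If $F\subseteq G$, then $w(F)\le w(G)$. In case of equality, $F$ and $G$ have the same read indices, and $F_b=G_b$ for each of them.*

**Proof.** Progress is monotone, so assume it is the same for both sets and less than $T$. Since acceptance is monotone, the lead index of $G$ is at least that of $F$. If the lead indices agree, then each offset of $G$ is at least the corresponding offset of $F$. If the sums of offsets also agree, then all offsets agree, and so do the read indices. Finally, the last component can only grow, and it stays the same only if all read blocks agree. □

**Lemma 3.8** *The violators of $G$ are exactly the elements $(b,z)\notin G$ with $b\in S$.*

**Proof.** Such an element is a violator by Lemma 3.7.

Now add an element to a block that is not read. All held times are still passed. Every name of a pending time is still rejected by its read block. So the progress is unchanged by Lemma 3.5. The first rejecting blocks in Definition 3.6 are read blocks, so they still reject, and the blocks preceding them still accept. Hence the value is unchanged. □

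Lemmas 3.7 and 3.8 give both axioms of an LP-type problem.

**Lemma 3.9** *The dimension is at most $d=2kN(1+nr)$.*

**Proof.** Given $G$, keep its read blocks entirely. There are at most $2k$ pairs $(t,x)$ with $t$ held or pending and $x\in W_t$. In every other block, keep a subset from Lemma 3.3(1) for each such pair that the block accepts.

The resulting set has size at most $d$. Each of its blocks accepts exactly the same pairs as the corresponding block of $G$. So it has the same value. □

By the choice of $N$, for large $n$ we have $d\le N^{1+\varepsilon/2}$, and therefore
$$d+1\le d^{2-\varepsilon}\le N^2/2.$$

### 3.4 Efficient Computation of the Value Function

Let $|G|\le N^2/2$. We compute $w(G)$ in three steps.

1. Some block has at most $N/2$ elements. By Lemma 3.3(3), we can list the names it accepts at any level. To decide whether $G$ passes $t$, query $(t,x)$ for each listed name $x$, and test the successful names on all blocks. This gives $\tau=\tau(G)$ and a name in $W_\tau$. If $\tau=T$, we are done.

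2. The query for that name returns $W_{\tau+1}$. This gives the lead index $i$ and the offsets for time $\tau+1$.

3. Let $j_0$ be the level of $\tau+1$. The lead block rejects a name at this level, so $|G_i|<\theta_{j_0}N$ by Lemma 3.3(2). Every other pending time $t$ has a level $j>j_0$, so Lemma 3.3(3) lists the names that $G_i$ accepts at level $j$. Query them, and compute the offsets of those in $W_t$. Any remaining name in $W_t$ is rejected by $G_i$ and has offset zero. It affects neither the sum of offsets nor $S$, so we need not know it.

If $\tau(G)<T$, the lead block is not full, and $G$ has a violator by Lemma 3.8. So if $G$ has no violator, step 1 makes a successful query in layer $T$. This completes the proof of Theorem 3.1. □

## 4 UEOPL-Hardness

**Theorem 4.1** *LP-TYPE is UEOPL-hard, under a polynomial-time reduction that is also an efficient black-box reduction. For fixed $0<\varepsilon<1$, this remains true if the circuit evaluates all sets of size at most $d^{2-\varepsilon}$, and failures of the axioms among these sets are also accepted as solutions. A line with exactly one valid node in each row is mapped to a genuine instance.*

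**Proof.** By Lemma 2.6 we may start from a line. Pad it so that its last row is $T=2^k-1$ and its nodes are strings of a sufficiently large length $n\ge k$.

Answer the query $(t,x)$ by $\bot$ if $x$ is not valid in row $t$. Otherwise return the singleton containing its next node, or a confirmation if $t=T$. The circuit for $w$ runs the algorithm of Section 3.4 with these answers, under its polynomial time bound. If every row has one valid node, the answers describe a layered system, so the instance is genuine.

In general, suppose we are given a solution of the instance. Checking it requires polynomially many values of $w$. Recompute them, and collect the start node and all valid nodes that are queried or returned. If a collected node lies in row $T$, or two lie in the same row, we have solved the line.

Suppose neither happens. Define a layered system of width one as follows. In a row with a collected node, take that node. In every other row, take a name that was never queried, which exists because fewer than $2^n$ queries were made.

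This system gives the same answers to all our queries. By Theorem 3.1, the recomputed values belong to an LP-type problem of dimension at most $d$. So the given solution is of type (L1), and its evaluation made a successful query in row $T$. This is a contradiction. □

In particular, finding the sink of a unique sink orientation, even a cyclic one, reduces to LP-TYPE.

The promise problem Sink-of-Verifiable-Line asks for the last node of a line with one valid node per row. Bitansky, Paneth, and Rosen [5] proved it hard, assuming subexponentially secure indistinguishability obfuscation and one-way functions. Repeating the last node makes the number of rows a power of two, and we obtain the following.

**Corollary 4.2** *Under these assumptions, no polynomial-time algorithm solves all genuine instances of LP-TYPE.* □

**Remark.** The exponent $2$ is the threshold. Clarkson's algorithm solves an LP-type problem with polynomially many violation tests and an expected $O(d\log|H|)$ basis computations on sets of size at most $6d^2$ [9, 12]. If $w$ can be evaluated on such sets, their bases are found by deleting elements one at a time.

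## 5 Two Black-Box Non-Membership Results

### 5.1 LP-Type Problems Are Not in Black-Box UEOPL

We now use systems of width two. A computation that uses a name from layer $t$, but none from layer $t-1$, cannot tell that this name is the only one. We show that a unique line cannot afford such computations, and that it cannot advance without them.

**Theorem 5.1** *There is no efficient black-box reduction from LP-TYPE to UEOPL, even if the reduction has to be correct only on genuine instances.*

**Proof.** Suppose there is one. Let $k$ be large and $n=4k$. By Theorem 3.1 and Lemma 2.6, every layered system of width at most two defines a line such that, for some $D$ polynomial in $k$:

- the last row is $R\le2^D$;
- the validity test and the map *next* are decision trees making at most $D$ queries to the system;
- each solution has an *output tree* that makes at most $D$ queries, including a successful one in layer $T$.

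The *trace* of a valid node is the set of layers in which its validity test makes a successful query. The node is *low* if its trace lies in $[0,T/2]$.

**1. Low nodes do not form solutions.** We claim that in every system, each row has at most one low node, and row $R$ has none.

Otherwise one or two low nodes form a solution. Keep the layers up to $h=\lfloor T/2\rfloor+1$, and choose the higher layers anew while running the output tree. Choose layer $t+1$ only when a query in layer $t$ succeeds. Make it a singleton whose name has not been queried by the output tree or by the validity tests of these nodes. Answer queries to unchosen layers by $\bot$, and finally fill those layers with unqueried names.

The nodes still form a solution in the new system. Since $h+D<T$, the output tree makes no successful query in layer $T$, a contradiction.

**2. Traces rarely have gaps.** From now on let $W_t=\{x_t\}$. Fix a row and the names $x_0,\dots,x_s$, and choose the other names independently and uniformly. For $t>s$, let $F_t$ be the event that this row has a low node whose trace contains $t$ but not $t-1$. We claim that
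$$\Pr[F_t]\le\delta:=\sqrt{2D/2^n}.$$

Let $I$ be the random system, and obtain $I'$ by replacing $x_t$ with an independent name $x'_t$. By the Cauchy–Schwarz inequality, $F_t$ holds in both with probability at least $\Pr[F_t]^2$. Call the two low nodes $v$ and $v'$.

The queries of the test for $v$ are determined by $I$, so they include $(t,x'_t)$ with probability at most $D/2^n$. The same bound holds for $v'$ and $(t,x_t)$. Thus, if $\Pr[F_t]>\delta$, there is an outcome in which $F_t$ holds in both systems and neither of these queries is made.

For this outcome, consider the system with $W_t=\{x_t,x'_t\}$. Its answers differ from those of $I$ only at $(t-1,x_{t-1})$ and $(t,x'_t)$. So the test for $v$ runs as in $I$, and likewise the test for $v'$ runs as in $I'$. The first test queries $(t,x_t)$ and the second does not, so $v\ne v'$. This contradicts step 1 and proves the claim.

A trace has at most $D$ elements. Therefore, except with probability $T\delta$, any low node in the fixed row has its trace in $[0,s+D)$.

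**3. Binary search over the rows.** We maintain rows $a<b$ and a node $v$. Initially $a=0$, $b=R$, and $v$ is the start node.

Suppose $x_0,\dots,x_s$ have been exposed, and let $i=\lfloor(a+b)/2\rfloor$. Expose $D$ more names. Say that a node of row $i$ *qualifies* if, when all queries above layer $s+D$ are answered by $\bot$, its test accepts without a successful query in layer $s+D$. This depends only on the exposed names. If some node qualifies, set $a=i$ and let $v$ be that node. Otherwise set $b=i$.

In the first case, $v$ is valid except with probability $D/2^n$. In the second case, row $i$ has no low node, except in the event of probability at most $T\delta$ from step 2.

After at most $D$ rounds we have $b=a+1$, and no name beyond layer $D^2$ has been exposed. Compute the next node of $v$ and run its validity test. This takes at most $2D$ queries. Except with probability $2D/(2^n-2D)$, each successful query uses a name that was exposed or returned by an earlier query. In that case all successful queries lie in layers at most $D^2+2D\le T/2$.

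The total probability of the exceptional events is at most
$$D\big(T\delta+D/2^n\big)+\frac{2D}{2^n-2D},$$
which tends to zero because $T\delta\le\sqrt{2D}\,2^{-k}$. Outside these events, $v$ is valid, its next node is a low node of row $b$, and row $b$ has no low node. This is a contradiction. □

**Corollary 5.2** *No efficient black-box reduction maps genuine instances of LP-TYPE to the maximization of CU- or CLG-functions, or to finding the sinks of unique sink orientations.*

**Proof.** A CLG-function reduces to a CU-function [6, Theorem 4.10], which induces a unique sink orientation of its hyperstructure. This reduces to a unique sink orientation of a cube [8], and then to UEOPL [10]. All these reductions are black-box. □

### 5.2 AOPs with Ties Are Not in Black-Box PPA

The oracle $\Phi$ sees the whole set $G$, which lets us handle layers of unbounded width. We use the PPA-complete problem LONELY [3]: given a matching on an odd number of vertices, specified by pointers, find an unmatched vertex. It always has an odd number of solutions.

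**Theorem 5.3** *There is no efficient black-box reduction from TIED-AOP to PPA, and hence none to PPAD or CLS.*

**Proof.** Take $n=k$ large, and allow $W_1,\dots,W_T$ to be arbitrary nonempty sets of names. Replace the queries by triples $(t,x,A)$ with $A\subseteq\mathbb Z_N$. The answer is $\bot$ if $x\notin W_t$. Otherwise the query is successful and, for $t<T$, returns the least name in $W_{t+1}$ that $A$ accepts, or reports that there is none.

Let $H=\mathbb Z_N$ consist of a single block, and define progress as before. For $|C|>N/2$, put $\mathrm{val}(C)=-1$ and $\Phi(C,G)=\emptyset$. For other $C$, put $\mathrm{val}(C)=\tau(C)$. Step 1 of Section 3.4 computes this value, together with names for the held times.

To compute $\Phi(C,G)$ when $\tau(C)<T$, use one query to decide whether $G$ passes $\tau(C)+1$. If it does not, Lemma 3.3(2) and (3) let us decide whether $G$ passes another pending time. If $G$ passes a pending time, return the union of the small subsets from Lemma 3.3(1) for the name found and for the held names. This set has size at most $knr\le N/2$, and a larger value by Lemma 3.5. In all other cases $\tau(G)=\tau(C)$, and we return $C$. Thus the only solutions are the sets of value $T$.

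Suppose an efficient reduction to LONELY exists. For each vertex, consider the decision tree that checks whether the vertex is unmatched and, if so, translates it to a set $C$ and evaluates $\mathrm{val}(C)$. Its depth $D$ is polynomial in $k$.

The number of systems, $(2^{2^n}-1)^T$, is odd, and each system has an odd number of unmatched vertices. So some accepting branch of some tree is followed by an odd number of systems.

This branch has a successful query in layer $T$, and $T>D$. Hence it has a successful query in some layer $t\ge1$ and none in layer $t-1$. Its answers then depend on $W_t$ only through the membership of the names queried in layer $t$, and at least one of these names belongs to $W_t$. Toggling the membership of a fixed unqueried name in $W_t$ therefore pairs up the systems that follow the branch. Their number is even, a contradiction. □

## 6 Non-PLS-Completeness in the Black-Box Model

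**Theorem 6.1** *Every black-box reduction from EOPL on the $L\times L$ grid to TIED-AOP has complexity $\Omega(L^{1/5})$. Consequently, none of TIED-AOP, LP-TYPE, and RLG is CLS-hard or PLS-hard under efficient black-box reductions.*

The second statement follows from the first by Proposition 2.5.

Fix a reduction with ground set $H$, and let $m=|H|$. A query to a grid node returns its predecessor and successor, if any. Choose $D\ge m$, within a constant factor of the complexity, with two properties. First, $\mathrm{val}(C)$, $\Phi(C,G)$, and $\mathrm{val}(\Phi(C,G))$ together take at most $D$ queries. Second, each solution is translated by an output tree of depth at most $D$ that also queries the node it outputs.

Put $Q=45D^4$, and assume for a contradiction that $(D+2)Q\le L/10$.

### 6.1 Records and Certificates

Call a grid instance *simple* if it consists of a single path through all rows, which uses column 1 in the first $D+2$ rows. A *record* is a set of queries with answers that are true in some simple instance. It *touches* the nodes that it queries or that occur in its answers. Two records *agree* if their union is a record.

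A record is *$p$-bounded* if it has at most $p$ queries and touches no path node beyond row $p$. It is *low* if it touches no path node beyond row $L/2$.

**Lemma 6.2** *If $D+2\le p\le L/10$, then any query can be added to a $p$-bounded record so that the result is $(p+1)$-bounded.*

**Proof.** Take a simple instance in which the record is true, and keep its path up to row $p$. Reroute the rest of the path around all touched nodes and around the new query. Answer according to this instance. □

A *witness* is a set $C$ together with a low record of at most $D$ queries that contains the computation of $\mathrm{val}(C)$. It is a *certificate for* $G$ if $C\subseteq G$ and the record also contains the computation showing that $C$ is stable in $G$. A certificate for $G$ *clashes* with every witness of larger value whose set is contained in $G$.

**Lemma 6.3**

1. *There is no certificate for $H$.*
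2. *If a certificate and a witness clash, and each agrees with a record $K$, then they touch a common node that is not queried in $K$.*

**Proof.** Suppose (2) fails. At every node touched by both records, both are consistent with the answer in $K$. So their edges, together with the initial segment in column 1, form disjoint paths that respect all their answers. In every grid instance with these answers, the clash is a solution of TIED-AOP.

Run the output tree of this solution. Declare a queried node isolated if it has no edge so far. Otherwise supply its missing neighbors with untouched nodes that have no edges, except that $(1,1)$ gets no predecessor.

Apart from $(1,1)$, path nodes that lack a predecessor initially lie beyond row $D+2$. All path nodes initially lie in rows at most $L/2$. So $D$ queries cannot force an endpoint at either boundary. In the resulting grid instance no queried node is a solution, so the output is wrong.

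The same argument, applied to a single record, proves (1). □

### 6.2 Finding Certificates

The next lemma, with $i=m$ and $K=\emptyset$, contradicts Lemma 6.3(1) and completes the proof of Theorem 6.1.

**Lemma 6.4** *Let $0\le i\le m$. If $|G|\le i$ and $K$ is $(m-i+1)Q$-bounded, then some certificate for $G$ agrees with $K$.*

**Proof.** We use induction on $i$. We extend $K$ by at most $Q$ queries, using Lemma 6.2, until it contains a certificate for $G$. By the induction hypothesis, every proper subset of $G$ has a certificate agreeing with the current $K$ at all times. For $i=0$ there are no proper subsets, and only step 3 is needed.

**1. Settling a proper subset $F$.** While some certificate for $F$ clashes with some witness, both agreeing with $K$, query all nodes that these two touch.

We claim that there are at most $6D+1$ rounds. Let $(c,u)$ be the certificate and witness of the last round, and $(c',u')$ those of an earlier round. If $u$ has a larger value than $c'$, these two clash. Otherwise
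$$\mathrm{val}(u')>\mathrm{val}(c')\ge\mathrm{val}(u)>\mathrm{val}(c),$$
and $u'$ clashes with $c$. By Lemma 6.3(2), each earlier round therefore queried a new node touched by $c$ or $u$. There are at most $6D$ such nodes, which proves the claim.

So settling takes at most $42D^2$ queries. Afterwards, all certificates for $F$ that agree with $K$ have the same value $z(F)$, and no agreeing witness inside $F$ has a larger value. Both facts persist as $K$ grows.

**2. Finding a set of value $z(F)$.** Settle $F$ and put $F^*=F$. For each $h\in F$ in turn, settle $F^*-h$. Its value is at most $z(F^*)$, because its certificates are witnesses inside $F^*$. If the two values are equal, remove $h$ from $F^*$.

At the end $z(F^*)=z(F)$, and every proper subset of $F^*$ lies in a settled set of smaller value. Hence every agreeing certificate for $F^*$ has $F^*$ itself as its set. Now add the computation of $\mathrm{val}(F^*)$ to $K$. An agreeing certificate still exists, so the result is $z(F)$.

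**3. A certificate for $G$.** Apply step 2 to $F=G-h$ for every $h\in G$, and also evaluate $\mathrm{val}(G)$. Let $C$ have the largest value among $G$ and the sets found. Add the test of whether $C$ is stable in $G$.

If the test produced a better subset of $G$, that subset would be proper. It would then give an agreeing witness inside some $G-h$ with a value above $z(G-h)$, which is impossible. So $K$ contains a certificate for $G$.

The number of queries used is at most $m(42mD^2+D)+2D\le Q$. □

## 7 Conclusions

LP-type problems given by circuits can express every problem in UEOPL. In the black-box model they lie strictly between UEOPL and PLS, by Theorems 4.1, 5.1, and 6.1. In that model AOPs with ties are incomparable with CLS, by Theorems 5.3 and 6.1.

The failure of PLS-completeness observed in [6] thus holds for all black-box reductions and for much wider frameworks. For LP-type problems, however, it does not point to a polynomial algorithm, unless the assumptions of Corollary 4.2 fail.

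Our hard instances do not have the product form of a hyperstructure, so we do not obtain UEOPL-hardness for RLG- or CU-functions. We also leave open whether LP-TYPE belongs to PPAD.
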